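\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,theorem,cite,bbm}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\allowdisplaybreaks

\begin{document}

\title{Timely Updates in Energy Harvesting Multihop Networks with Large Finite Batteries: Centralized and Decentralized Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Status updating over a line of energy harvesting nodes is considered. The number of hops and the service times are fixed, energy arrives according to independent unit-rate Poisson processes, and the batteries are large but {\it finite}. Arafa and Ulukus found the minimum average age of information for two hops with infinite batteries and a central controller. Both assumptions are removed here. For two hops with total service time below one and batteries of size $B$, the centralized optimum is shown to exceed its infinite-battery value by $1/(4B)+\Theta(B^{-3/2})$. A corresponding expansion, with matching bounds on the remainder, is proved for any fixed number of hops and for unequal batteries, provided any two adjacent service times sum to less than one. Under the same condition, {\it decentralized} operation without feedback has excess age $\Theta(1/R+1/B_1^2)$, where $B_1$ is the source's battery and $R$ is the smallest relay battery. For two hops with equal large batteries, this excess is at least $15\%$ above the centralized one. For all longer service times, the order of the excess is determined and is the same with and without a controller.
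\end{abstract}

\section{Introduction}

A monitor that tracks a remote process needs recent measurements. This need is quantified by the {\it age of information} (AoI), the age of the newest measurement that the monitor holds \cite{kaul,survey}. When measurements travel over relays that live on harvested energy, each update requires energy at {\it every} node on the route. One node may then be unable to store its harvest because another has nothing to spend. In this paper, we determine how much freshness this costs when batteries are large but finite.

For a single energy harvesting sensor with Poisson arrivals, Wu, Yang and Wu \cite{wu} show that best effort uniform updating is optimal with an infinite battery. For a battery of size $B$, they give an adaptive policy within $O((\log B/B)^2)$ of the infinite-battery age. The same rate appears earlier for concave utilities in \cite{srivastava}. References \cite{arafa-finite,bacinoglu} prove that threshold policies are optimal for one hop and any finite battery. Among works with several nodes, \cite{bedewy} treats multihop AoI without energy constraints, \cite{gu} treats two-hop AoI under an average resource constraint, and \cite{sharma} treats the throughput of a link whose two ends harvest energy without coordination.

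The work closest to ours is that of Arafa and Ulukus \cite{source}. They consider a source and a half-duplex relay with total service time $D$, fed by independent unit-rate Poisson processes. Their online result \cite[Theorem~4]{source} is that, with infinite batteries and a central controller, a best effort uniform policy attains the minimum long term average AoI, which equals $D+\frac12\max\{1,D\}$. They leave finite batteries and decentralized operation as open directions. We are not aware of a later characterization of the optimal age in either direction.

In this paper, we treat both directions for all sufficiently large batteries. For two hops with $D<1$, source battery $B_1$ and relay battery $B_2$, we show that the centralized and decentralized optima are
\begin{align}
\rho_c&=\frac12+D+\frac{1}{2(B_1+B_2)}+\Theta\left(\frac{1}{(B_1+B_2)^{3/2}}+\frac{1}{\min\{B_1,B_2\}^2}\right), \label{eq_intro_c}\\
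\rho_d&=\frac12+D+\Theta\left(\frac1{B_2}+\frac1{B_1^2}\right).
\end{align}
Here decentralized means that no information flows back toward the source. The decentralized excess is at least $0.289/B_2$, so a controller helps at first order even when $B_1=B_2$. We prove the corresponding results for any fixed number $M\geq2$ of hops whose adjacent service times sum to less than one. With equal batteries $B$, the centralized excess is then $\kappa_M/(2B)+\Theta(B^{-3/2})$, where $\kappa_2=1/2$ and $\kappa_M\sim\frac12\ln M$. For the remaining service times, we find the excess up to constant factors. Letting the batteries grow recovers the optimal value in \cite{source}, and shows that this value does not depend on having a controller.

We note that several of our tools are classical. The first-order term is governed by an {\it assembly-like queue} \cite{harrison,lipper}. Critical-path representations and concavity of throughput in the buffer sizes are known for fork-join networks \cite{baccelli,dallery}, and Lemma~\ref{lem_res} is a finite dam calculation \cite{takacs}. We prove the versions that we need. Adapting the update rate to the battery level follows \cite{srivastava,wu}, and the inverse-square terms above are the familiar single-buffer effect, cf.\ \cite{berry}. Our contribution is the analysis of the conflict {\it between} batteries, which gives the first-order age, the exponent $3/2$, and the cost of decentralization.

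\section{System Model and Problem Formulation}

Node $1$ is a source, nodes $2,\dots,M$ are half-duplex relays, and node $M\geq2$ transmits to the destination. A transmission by node $k$ lasts $d_k>0$ and takes one energy unit at its start. Links without a common node do not interfere. We write
\begin{align}
D\triangleq\sum_{k=1}^Md_k,\qquad D_k\triangleq\sum_{j<k}d_j,\qquad \delta\triangleq\max_{k<M}\,(d_k+d_{k+1}).
\end{align}
For $M=2$ we have $\delta=D$.

Energy units reach the nodes according to independent unit-rate Poisson processes $A_1,\dots,A_M$, and $A_k(I)$ is the number of arrivals in $I$. Intervals have the form $(s,t]$ unless stated otherwise. Node $k$ has a battery of integer size $B_k$, which initially holds one unit. Its level $X_k(t)$ is right-continuous, and an arrival to a full battery is lost. Let
\begin{align}
b\triangleq\min_kB_k,\qquad L\triangleq\min_{j\neq k}\,(B_j+B_k),\qquad R\triangleq\min_{k\geq2}B_k.
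\end{align}

A packet is stamped when the source starts sending it. A relay keeps only its newest packet, which it may forward, hold or discard. It cannot receive while transmitting. Let $t_i^k$ be the time at which node $k$ starts sending the $i$th packet that is eventually delivered. Then
\begin{align}\label{eq_constr}
t_i^k+d_k\leq t_i^{k+1},\qquad t_i^{k+1}+d_{k+1}\leq t_{i+1}^k,\qquad 1\leq k<M.
\end{align}
For $M=2$, these are the data causality and half-duplex constraints of \cite{source}. The age $a(t)$ is $t$ minus the newest stamp delivered by time $t$, with $a(0)=0$. The {\it average age} of a policy is $\limsup_{T\to\infty}\frac1T\E\int_0^Ta(t)dt$.

\subsection{The Centralized and Decentralized Settings}

In a {\it centralized} policy, decisions up to time $t$ may depend on all arrivals up to time $t$ and on an independent random seed. In a {\it decentralized} policy, each node uses only its own past arrivals, the packets it has received from upstream, and the seed. There are no acknowledgments and no overhearing. Let $\rho_c\leq\rho_d$ be the infima of the average age over the two classes. We compare them with
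\begin{align}
\rho_\infty\triangleq D+\tfrac12\max\{1,\delta\}.
\end{align}

Throughout, $c,C>0$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $M$ and $d_1,\dots,d_M$. A term $\Theta(x)$ lies between $cx$ and $Cx$. We assume $b\geq b_0$, where $b_0$ is a sufficiently large constant of the same kind. The symbols $O_T(1)$ and $o_T(1)$ refer to $T\to\infty$ with the batteries fixed.

\subsection{Rate Loss and Irregularity}

Let $N(I)$ count the stamps $t_i^1$ in $I$. These stamps cut $[0,T]$ into $N(0,T]+1$ gaps of lengths $x_i$. Define the {\it rate loss} and the {\it irregularity} by
\begin{align}
\ell_T\triangleq1-\frac{\E N(0,T]}{T},\qquad J_T\triangleq\frac1T\E\sum_i(x_i-1)^2 .
\end{align}

\begin{lemma}\label{lem_basic}
Every policy satisfies
\begin{align}
\frac1T\E\int_D^{T+D}a(t)dt&\geq D+\frac1{2T}\E\sum_ix_i^2=D+\frac{1+\ell_T+J_T}{2}-\frac1{2T},\label{eq_age}
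\end{align}
with equality if delivered packets never wait at a relay. Moreover, for all $k$ and $s\leq t$,
\begin{align}
N(s,t]&\leq X_k(s)-X_k(t)+A_k(s,t]+M,\label{eq_energy}\\
N(s,t]&\leq (t-s)/\delta+M.\label{eq_service}
\end{align}
\end{lemma}

\begin{Proof}
Delivery takes at least $D$. Hence $a(t+D)-D$ is at least the time from the start of the current gap to $t$, with equality if there is no waiting. Integrating and using $x^2=(x-1)^2+2x-1$ gives (\ref{eq_age}).

By (\ref{eq_constr}), $t_i^1\leq t_i^k\leq t_{i+k-1}^1$. Thus at least $N(s,t]-M+1$ of the times $t_i^k$ lie in $(s,t]$. Each costs node $k$ one unit, which gives (\ref{eq_energy}). If $d_k+d_{k+1}=\delta$, these times are at least $\delta$ apart, which gives (\ref{eq_service}).
\end{Proof}

For $\delta<1$, the task is therefore to minimize $\ell_T+J_T$. Spending energy as early as possible keeps the first term small but makes the second large.

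\section{The Centralized Problem}

\subsection{Solution Building Blocks: The Reservoir and the Assembly Queue}

Consider a reservoir of size $h>1$, fed by a unit-rate Poisson process $A$, with a constant fluid demand of rate $r\in(0,1]$. We extend $A$ to negative times and take the level $Y\in[0,h]$ in steady state. If $U$ denotes unmet demand and $V$ denotes overflow, then on $I=(s,t]$,
\begin{align}\label{eq_balance}
r|I|-A(I)=Y(s)-Y(t)+U(I)-V(I).
\end{align}
Let $g(r,h)\triangleq\E U(0,1]$. Whenever the reservoir empties between two consecutive overflows, we define a {\it descent}: the interval from the first of these overflows to the arrival that ends the last empty period before the second. The descents are disjoint, form a stationary family determined by $A$, and contain all unmet demand. The next lemma is proved in Appendix~\ref{app_res}.

\begin{lemma}\label{lem_res}
We have $\frac1{2h+1}\leq g(1,h)\leq\frac1{2h}$. For $r<1$, let $\gamma>0$ solve $r\gamma=1-e^{-\gamma}$. Then
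\begin{align}\label{eq_g}
\frac{1-r}{e^{\gamma(h+1)}-1}\leq g(r,h)\leq\frac{1-r}{e^{\gamma h}-1}.
\end{align}
Any random finite family of disjoint intervals in $(0,T]$ satisfies
\begin{align}\label{eq_family}
\E\sum_I\big(r|I|-A(I)-h\big)\leq g(r,h)T,\qquad \E\sum_I\big(A(I)-|I|-h\big)\leq g(1,h)T.
\end{align}
Every descent satisfies
\begin{align}\label{eq_descent}
A(I)=r|I|-U(I)-h+1.
\end{align}
For $h\geq4$, the expected number of descents inside $(0,T]$ is at most $4T/h^2$.
\end{lemma}

Next, consider the {\it assembly queue}. It has buffers of sizes $B_1,\dots,B_M$, fed by $A_1,\dots,A_M$. As soon as all buffers are nonempty, one unit is instantly removed from each. This is a finite Markov chain, and we denote its long-run removal rate by $1-\lambda$.

We describe $\lambda$ through paths. An {\it itinerary} divides $(0,T]$ into consecutive, possibly empty, segments $I_n=(s_{n-1},s_n]$, $1\leq n\leq S$, and assigns them nodes $k_n$ with $k_n\neq k_{n+1}$. For $z\geq-L/4$, let
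\begin{align}
\Phi_T(z)\triangleq\min_{\text{itineraries}}\ \sum_{n=1}^S\big(A_{k_n}(I_n)+B_{k_n}+z\big),\qquad
\Lambda(z)\triangleq\limsup_{T\to\infty}\left(1-\frac{\E\Phi_T(z)}T\right).
\end{align}
The minimum exists because any two consecutive segments cost at least $L+2z>0$.

\begin{lemma}\label{lem_trace}
Let levels $Y_k\in[0,\hat B_k]$ be fed by $A_k$ and drained by one common nondecreasing process $\theta$ that does not jump at overflow times. Let $w\geq0$, and suppose $\hat B_k-w=B_k+z$ for all $k$. Call an overflow of node $k$ at time $s$ {\it excused} if $Y_j(s)\leq w$ for some $j\neq k$, and let $\Gamma$ count the other overflows. Then
\begin{align}
\theta(T)\geq\Phi_T(z)-\Gamma(0,T]-O_T(1).
\end{align}
\end{lemma}

\begin{Proof}
We build an itinerary backward, starting at $t=T$ with any node $k$. Let $s$ be the last excused overflow of $k$ in $(0,t]$, or $0$ if there is none. An overflow wastes at most one unit, so
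\begin{align*}
\theta(t)-\theta(s)\geq A_k(s,t]+Y_k(s)-Y_k(t)-\Gamma(s,t].
\end{align*}
If $s>0$, then $Y_k(s)=\hat B_k$, and we repeat from time $s$ with a node $j\neq k$ that has $Y_j(s)\leq w$. The construction ends, since arrival times are a.s.\ distinct and finite in number. On every segment except the first and the last, $Y_k(s)-Y_k(t)\geq B_k+z$. Summing over the segments proves the claim.
\end{Proof}

\begin{lemma}\label{lem_lambda}
We have $\E\Phi_T(0)/T\to1-\lambda$. Also $\lambda\geq1/(L+1)$, with equality if $M=2$. For $z\geq-L/4$,
\begin{align}\label{eq_Lambda}
0\leq\Lambda(z)\leq\frac{M}{L+2z},\qquad|\Lambda(z)-\lambda|\leq\frac{8M|z|}{L^2}.
\end{align}
\end{lemma}

\begin{Proof}
The assembly queue makes at most $B_k+A_k(I)$ removals in $I$, for every $k$, and hence at most $\Phi_T(0)$ in $(0,T]$. All its overflows are excused with $w=0$, so Lemma~\ref{lem_trace} gives the reverse bound up to $O_T(1)$.

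For $M=2$, the difference of the two levels is a symmetric random walk on $\{-B_2,\dots,B_1\}$ with a uniform stationary law. Buffer $1$ is full in exactly one of these states, so $\lambda=1/(L+1)$. For $M>2$, restricting itineraries to the two smallest batteries can only increase $\Phi_T(0)$.

A single segment shows $\Lambda(z)\geq0$. Let $h=L/2+z$. Pairing consecutive segments gives $\sum_n(B_{k_n}+z)\geq Sh-O_T(1)$. Applying (\ref{eq_family}) to the segments of each node then gives $\Lambda(z)\leq Mg(1,h)\leq M/(L+2z)$. Finally, $\Phi_T$ is a minimum of increasing affine functions of $z$, so $\Lambda$ is convex and nonincreasing. Its chord over $[-L/4,0]$ has slope at least $-8M/L^2$, which implies the last bound.
\end{Proof}

\subsection{Multihop Network: The Optimal Age for $\delta<1$}

We first bound the average age from below and then give a policy that meets the bound. The lower bound rests on the fact that an online policy pays in irregularity whenever it lets a battery run low.

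For a node $k$ and a level $w$, let $\tau_1$ be the first time at which $X_k\leq w$. Let $\tau_{n+1}$ be the first such time not earlier than $\tau_n+w^2$. The {\it windows} $[\tau_n,\tau_n+w^2)$ are disjoint and cover all times at which $X_k\leq w$. Let $\mathcal W_k$ be the number of windows that start by time $T$.

\begin{lemma}\label{lem_window}
For every centralized policy and every $w$ above a constant, $\E\mathcal W_k\leq1+CTJ_T$. In particular, $J_T\geq c/b^2-o_T(1)$.
\end{lemma}

\begin{Proof}
Let $\nu(t)=1/x_i$ on the $i$th gap. Then $\int_0^T((1-\nu)^+)^2dt\leq\sum_i(x_i-1)^2$, and $\int_I\nu\,dt\leq N(I)+1$ for every interval $I\subset[0,T]$.

Let $I=(\tau_n,\tau_n+w^2]$ lie in $[0,T]$. Given the past at the stopping time $\tau_n$, the event $A_k(I)\leq w^2-3w$ has probability at least $c$, by the central limit theorem. On this event, (\ref{eq_energy}) gives $\int_I(1-\nu)dt\geq2w-M-1\geq w$. Hence $\int_I((1-\nu)^+)^2dt\geq1$ by the Cauchy--Schwarz inequality. At most one window that starts by $T$ extends past $T$, so summing over $n$ proves the first claim. For the second, take a node with battery $b$ and set $w=b$; its windows tile the time axis.
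\end{Proof}

To keep its rate loss close to $\lambda$, a policy must nearly empty battery $k_n$ at the end of each segment of the optimal itinerary. These instants depend on future arrivals. An online policy therefore has to run low in many windows for each instant that it catches, and Lemma~\ref{lem_window} charges it for all of them. Appendix~\ref{app_lb} makes this precise and proves the following bound.

\begin{lemma}\label{lem_lb}
Every centralized policy satisfies $\ell_T+J_T\geq\lambda+c\left(L^{-3/2}+b^{-2}\right)-o_T(1)$.
\end{lemma}

The matching policy uses a clock that slows down near an empty battery and speeds up near a full one.

\begin{definition}[Barrier Pacing Policy]\label{def_pace}
Let $K=5M+2$, $\alpha=(K+1)/(1-\delta)$, $w=\min\{\sqrt L,b/2\}$ and $\hat B_k=B_k-M$. The controller keeps virtual levels $Y_k$, with $Y_k(0)=1$. An arrival at node $k$ raises $Y_k$ to $\min\{Y_k+1,\hat B_k\}$. Set
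\begin{align}
m=\min_kY_k,\qquad P_k=Y_k+K,\qquad H_k=\hat B_k-Y_k+\alpha+(w-m)^+,
\end{align}
and let $p=\min_kP_k$ and $q=\min_kH_k$. Between arrivals, all virtual levels fall at the speed $r=1-u$, where
\begin{align}
u=\begin{cases}K/p,&p\leq q,\\-K/q,&p>q.\end{cases}
\end{align}
The source sends its $i$th update when $\theta(t)=\int_0^tr\,ds$ reaches $i$, and every relay forwards immediately.
\end{definition}

The term $(w-m)^+$ settles the conflict between a nearly full and a nearly empty battery. Once some level is well below the reserve $w$, the policy stops hurrying and accepts overflow at the other nodes. We now state the main result, whose proof is completed in Appendix~\ref{app_ub}.

\begin{theorem}\label{thm_c}
Let $M\geq2$, $\delta<1$ and $b\geq b_0$. Then, uniformly in the battery sizes,
\begin{align}\label{eq_main}
\rho_c=\rho_\infty+\frac\lambda2+\Theta\left(L^{-3/2}+b^{-2}\right),
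\end{align}
and the average age of the barrier pacing policy has the same expansion. For $M=2$ we have $\lambda=1/(B_1+B_2+1)$, which gives (\ref{eq_intro_c}).
\end{theorem}

Since $\lambda=\Theta(1/L)$, the term $\lambda/2$ dominates whenever $b/\sqrt L\to\infty$. For equal batteries it can be expressed through independent standard Brownian motions $W_1,\dots,W_M$. Let
\begin{align}
\Psi_T(h)\triangleq\sup_{\text{itineraries}}\sum_{n=1}^S\big(W_{k_n}(s_n)-W_{k_n}(s_{n-1})-h\big),\qquad\kappa_M\triangleq\lim_{T\to\infty}\frac{\E\Psi_T(1)}T.
\end{align}
The following is proved in Appendix~\ref{app_cor}.

\begin{corollary}\label{cor_eq}
Fix $M\geq2$ and service times with $\delta<1$. If all batteries have size $B\to\infty$, then
\begin{align}
\rho_c=\frac12+D+\frac{\kappa_M}{2B}+\Theta\left(B^{-3/2}\right).
\end{align}
Moreover, $\kappa_2=1/2$, and $\kappa_M/\ln M\to1/2$ as $M\to\infty$.
\end{corollary}

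We note that (\ref{eq_energy}) gives $N(0,T]\leq\Phi_T(M)$ on every sample path. Hence even an {\it offline} policy has $\limsup_T\ell_T\geq\lambda-O(L^{-2})$, and knowing the future cannot reduce the term $\lambda/2$. We also note that a policy with integer stamps has $J_T\geq\ell_T-o_T(1)$, because $(x-1)^2\geq x-1$ for integer $x$. For $\delta<1$ this covers the best effort uniform policy of \cite{source}. With equal finite batteries, its excess age is therefore asymptotically at least twice the optimal one.

\section{The Decentralized Problem}

Without a controller, we let the source choose the update times, and the relays follow when they can.

\begin{definition}[Forward-or-Drop Operation]
Let $0=t_0<t_1<\cdots$ be a schedule with spacings at least $\max\{\delta,1/2\}$, independent of the arrivals at a set of nodes $\mathcal K$. A node $k\in\mathcal K$ that has packet $i$ at time $t_i+D_k$ transmits it if its battery is nonempty, and drops it otherwise. Either $\mathcal K$ contains all nodes, or it contains the relays and the schedule is feasible for the source.
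\end{definition}

\begin{lemma}\label{lem_drop}
Let $\hat x_i$ be the gaps into which the schedule cuts $[0,T]$, and let $F$ be the number of packets scheduled in $(0,T]$ that are dropped. With $\mu=\max\{1,\delta\}$,
\begin{align}\label{eq_drop}
\E\sum_ix_i^2\leq\E\sum_i\hat x_i^2+C\,\E F+C\,\E\sum_i(\hat x_i-\mu)^2.
\end{align}
Let $n_k(I)$ count the instants $t_i+D_k$, $i\geq1$, in $I$. Then there are disjoint intervals in $(0,T+D]$ such that node $k$ contributes at most $\sum_I(n_k(I)-A_k(I)-B_k)+B_k$ to $F$.
\end{lemma}

\begin{Proof}
Drops merge adjacent gaps, so
\begin{align*}
\sum_ix_i^2-\sum_i\hat x_i^2=2\sum_{i\leq j}\hat x_i\hat x_{j+1}\ind\{\text{packets $i,\dots,j$ are dropped}\}.
\end{align*}
Condition on the schedule. Packet $n$ is delivered if each $k\in\mathcal K$ has an arrival in $(t_{n-1}+D_k,t_n+D_k]$. This event is independent of the fate of earlier packets and has probability at least $\eta=(1-e^{-1/2})^M$. The indicator above thus has conditional mean at most $(1-\eta)^{j-i}$ times the probability that packet $i$ is dropped. Now use $\hat x_i\hat x_{j+1}\leq2\mu^2+(\hat x_i-\mu)^2+(\hat x_{j+1}-\mu)^2$ and sum the geometric series.

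For the second claim, group the drops of node $k$ by the most recent overflow of its battery. Let $I$ run from that overflow to the last drop in the group. Over $I$ the battery goes from full to empty without overflowing, so the group has at most $n_k(I)-A_k(I)-B_k$ drops. For the group before the first overflow, start $I$ at $0$ and add $B_k$.
\end{Proof}

\subsection{Short Service Times: $\delta<1$}

The source must offer the same packets whatever a relay harvests. Two independent runs of that relay tend to forward different subsets of these packets, and the two subsets cannot both be evenly spaced. This comparison gives the next bound, which is proved in Appendix~\ref{app_dec}.

\begin{lemma}\label{lem_dec}
If $\delta<1$, then $\displaystyle\rho_d\geq\rho_\infty+\frac{1}{4(1-e^{-2})R}-O(R^{-2})$.
\end{lemma}

\begin{theorem}\label{thm_d}
Let $M\geq2$, $\delta<1$ and $b\geq b_0$. Then $\rho_d=\rho_\infty+\Theta\left(R^{-1}+B_1^{-2}\right)$. For $M=2$ and $B_1=B_2=B$,
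\begin{align}\label{eq_ratio}
\liminf_{B\to\infty}\frac{\rho_d-\rho_\infty}{\rho_c-\rho_\infty}\geq\frac1{1-e^{-2}}>1.15.
\end{align}
\end{theorem}

\begin{Proof}
The lower bound and (\ref{eq_ratio}) follow from Lemma~\ref{lem_dec} and Theorem~\ref{thm_c}, since $\rho_d\geq\rho_c$ and $b\leq B_1$.

For the upper bound, the source runs Definition~\ref{def_pace} on its own virtual level alone, with $w=0$ and $\hat B_1=\min\{B_1-1,R/2\}$. The relays forward or drop. We show at the end of Appendix~\ref{app_ub} that this schedule is feasible for the source, has rate loss and irregularity $O(\hat B_1^{-2})+o_T(1)$, and has at most $\hat B_1+1+A_1(I)$ points in any interval $I$. With $2h=R/2-1$, it follows that for each relay $k$,
\begin{align*}
n_k(I)-A_k(I)-B_k\leq\big(A_1(I-D_k)-|I|-h\big)+\big(|I|-A_k(I)-h\big).
\end{align*}
By Lemma~\ref{lem_drop} and (\ref{eq_family}), $\E F\leq CT/R+O_T(1)$. Equations (\ref{eq_drop}) and (\ref{eq_age}) now bound the excess age by $C(\hat B_1^{-2}+R^{-1})$.
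\end{Proof}

\subsection{Long Service Times: $\delta\geq1$}

In this regime the network cannot run faster than energy arrives, and a controller no longer changes the order of the excess.

\begin{theorem}\label{thm_long}
Let $M\geq2$ and $b\geq b_0$. If $\delta=1$, both $\rho_c$ and $\rho_d$ equal $\rho_\infty+\Theta(1/b)$. If $\delta>1$, both equal $\rho_\infty+\Theta(e^{-\gamma b})$, where $\gamma>0$ solves $\gamma=\delta(1-e^{-\gamma})$.
\end{theorem}

\begin{Proof}
Let $r=1/\delta$. Use forward-or-drop at all nodes with $t_i=i\delta$. Then $n_k(I)\leq r|I|+1$, so Lemma~\ref{lem_drop} and (\ref{eq_family}) give $\rho_d\leq\rho_\infty+Cg(r,b-1)$.

Conversely, feed a reservoir of size $h=b+2M+1$ with the arrivals of a node whose battery is $b$. By (\ref{eq_energy}) and (\ref{eq_descent}), each descent has $N(I)\leq r|I|-U(I)-M$. By (\ref{eq_service}), each stretch between descents has $N(I)\leq r|I|+M$. Descents cut by $0$ or $T$ add $O_T(1)$, by (\ref{eq_balance}). Hence $\E N(0,T]\leq(r-g(r,h))T+O_T(1)$. Since $\sum_ix_i^2\geq T^2/(N(0,T]+1)$, Jensen's inequality and (\ref{eq_age}) give
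\begin{align*}
\rho_c\geq D+\frac1{2(r-g(r,h))}\geq\rho_\infty+\frac{g(r,h)}2.
\end{align*}
Lemma~\ref{lem_res} evaluates both bounds.
\end{Proof}

We note that an infinite battery can imitate any finite one, and that the last step of this proof gives $\rho_c\geq\rho_\infty$ whenever the update rate is at most $\min\{1,1/\delta\}$. Theorems~\ref{thm_d} and \ref{thm_long} therefore imply $\rho_c=\rho_d=\rho_\infty$ for infinite batteries.

\section{Examples}

Consider two hops with $D<1$ and a large total storage $L$. With an even split, the optimal excess age is $0.5/L$ to first order. To the same order, every decentralized policy has excess at least $0.578/L$, and the best effort uniform policy has excess at least $1/L$.

Now give one node about $L^{3/4}$ units and the other node the rest. With a controller, the excess remains $0.5/L+\Theta(L^{-3/2})$, whichever node has the small battery. Without one, it is $\Theta(1/L)$ if the small battery is at the source and $\Theta(L^{-3/4})$ if it is at the relay. The ratio of the decentralized to the centralized excess is thus unbounded.

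\section{Conclusions and Future Directions}

The minimum average age of an energy harvesting line has been characterized for large finite batteries, under independent unit-rate Poisson arrivals. For short service times and comparable batteries, the centralized excess is asymptotically half the loss rate of an assembly queue, and the next term has order $L^{-3/2}$. For short service times without feedback, the excess is inversely proportional to the smallest relay battery, while the source's battery enters only through its inverse square.

We have not determined the constant of the $L^{-3/2}$ term, the exact first-order decentralized constant, or the optimal policy for small batteries. It would also be of interest to know how little feedback suffices to recover the centralized first-order term.

\appendix

\subsection{Proof of Lemma~\ref{lem_res}}\label{app_res}

A sufficiently large burst of arrivals fills the reservoir from any state. Hence the steady state exists and is a function of $A$. Let $v=(Y+1-h)^+\in[0,1]$ be the overflow that an arrival would cause. Then $g=r\mathbb P(Y=0)$, and (\ref{eq_balance}) gives $\E v=1-r+g$.

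For $r=1$, stationarity of $Y^2$ gives
\begin{align*}
0=\E\left[-2Y+(Y+1-v)^2-Y^2\right]=1-\E\left[2hv+v^2\right].
\end{align*}
The bounds on $g(1,h)=\E v$ follow from $0\leq v^2\leq v$. For $r<1$, stationarity of $e^{-\gamma Y}$ gives
\begin{align*}
0=\E\left[r\gamma e^{-\gamma Y}\ind\{Y>0\}+e^{-\gamma(Y+1-v)}-e^{-\gamma Y}\right]=-\gamma g+e^{-\gamma h}\E\left[1-e^{-\gamma v}\right].
\end{align*}
Since $\gamma e^{-\gamma}v\leq1-e^{-\gamma v}\leq\gamma v$, we get $ge^{\gamma h}\leq1-r+g\leq ge^{\gamma(h+1)}$, which is (\ref{eq_g}).

By (\ref{eq_balance}), $r|I|-A(I)-h\leq U(I)$. For $r=1$, also $A(I)-|I|-h\leq V(I)$. This proves (\ref{eq_family}). A descent starts at level $h$, ends at level $1$ and has no overflow, which gives (\ref{eq_descent}). In particular, it has $|I|-A(I)-h/2\geq h/4$ when $h\geq4$. Applying (\ref{eq_family}) with $r=1$ and size $h/2$ bounds the expected number of descents by $4T/h^2$.

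\subsection{Proof of Lemma~\ref{lem_lb}}\label{app_lb}

Let $w=\epsilon\sqrt L$, with a constant $\epsilon\in(0,1]$ chosen below. Take an itinerary with $S$ segments that attains $\Phi_T(0)$, and fix a node $k^*$ with battery $b$. For $n<S$, call the switch from $i=k_n$ to $j=k_{n+1}$ {\it major} if $j\neq k^*$. In that case $B_j\geq L/2$. At least $(S-2)/2$ switches are major. Let $S'$ count the major switches with $X_i(s_n)\leq w$. Summing (\ref{eq_energy}) over the segments gives
\begin{align}\label{eq_sum}
N(0,T]\leq\Phi_T(0)+MS-\sum_nX_{k_n}(s_n)\leq\Phi_T(0)-\left(\frac w2-M\right)S+wS'+w.
\end{align}

We first bound $S$ from below. For $z=2ML$, we have $\Phi_T(z)\leq\Phi_T(0)+zS$. Lemma~\ref{lem_lambda} gives $\lambda\geq1/(2L)$ and $\Lambda(z)\leq1/(4L)$. Therefore
\begin{align}\label{eq_S}
\frac{\E S}T\geq\frac{\lambda-\Lambda(z)}{z}-o_T(1)\geq\frac1{8ML^2}-o_T(1).
\end{align}

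We next bound $S'$ from above. Fix $i$ and $j\notin\{i,k^*\}$, and consider the symmetric random walk $Z(t)=A_i(0,t]-A_j(0,t]$. Suppose the itinerary switches from $i$ to $j$ at $s$, and the segment of $j$ ends at $s'$. Neither postponing this switch nor giving the whole segment to $i$ can lower the cost. Hence
\begin{align}\label{eq_ladder}
Z(t)\geq Z(s)\quad\text{for }s\leq t\leq s',\qquad Z(s')\geq Z(s)+B_j.
\end{align}

If this switch is counted in $S'$, then $s$ lies in a window $[\tau,\tau')$ of node $i$, with $\tau\leq T$ and $\tau'=\tau+w^2$. Let $Q$ be the maximum minus the minimum of $Z$ on $[\tau,\tau']$. Given the past at $\tau$, Doob's inequality yields $\E Q^2\leq Cw^2$. We count two kinds of switches from $i$ to $j$ in this window.

First, consider those with $s'\leq\tau'$. By (\ref{eq_ladder}), each forces $Q\geq B_j$, and each of their disjoint segments contains at least $B_j$ arrivals of $A_i$. Their number is thus at most $QA_i(\tau,\tau']/B_j^2$. By the Cauchy--Schwarz inequality, its conditional mean is at most $Cw^3/L^2\leq Cw/L$.

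Second, at most one switch has $s'>\tau'$. If it exists, then by (\ref{eq_ladder}) the walk started at $\tau'$ gains $B_j-Q$ before it loses $Q+1$. Given the past at $\tau'$, this has probability at most $(Q+1)/(B_j+1)$ by the gambler's ruin formula; the bound is trivial if $Q\geq B_j$. Given the past at $\tau$, the probability is therefore at most $Cw/L$.

Both estimates involve only the arrivals after the stopping time $\tau$, so the dependence of the itinerary on the future causes no difficulty. Summing over windows and over pairs $(i,j)$, Lemma~\ref{lem_window} gives
\begin{align}\label{eq_Sp}
\E S'\leq C\frac wL\,(1+TJ_T).
\end{align}
For large $b_0$ we have $w>2M$. Combining (\ref{eq_sum}), (\ref{eq_S}) and (\ref{eq_Sp}),
\begin{align*}
\ell_T\geq\lambda+\frac{w/2-M}{8ML^2}-C\epsilon^2J_T-o_T(1),
\end{align*}
where $C$ does not depend on $\epsilon$. Choose $\epsilon$ with $C\epsilon^2\leq1/2$, and then choose $b_0$. We obtain $\ell_T+J_T\geq\lambda+cL^{-3/2}+J_T/2-o_T(1)$. The second part of Lemma~\ref{lem_window} finishes the proof.

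\subsection{Proof of Theorem~\ref{thm_c}}\label{app_ub}

The lower bound follows from Lemmas~\ref{lem_basic} and \ref{lem_lb}. It remains to analyze the barrier pacing policy.

{\it Feasibility.} Between arrivals, $p$ decreases and $q$ increases. The formula for $u$ thus changes at most once, and the dynamics are well defined. If $m\leq1$, then $p\leq\alpha\leq q$ and $r=m/(m+K)\leq m/K$. Hence $m(t)\geq e^{-t/K}>0$. Also $r\leq1+K/\alpha\leq2-\delta$, so updates are at least $1/(2-\delta)\geq\max\{\delta,1/2\}$ apart. This gives (\ref{eq_constr}).

Since $D_k\leq(k-1)\delta$, at most $k-1$ stamps lie in $[s-D_k,s)$. The number of transmissions of node $k$ in $[s,t]$ is therefore at most
\begin{align}\label{eq_feas}
\theta(t)-\theta(s)+k\leq\hat B_k+k+A_k(s,t]\leq B_k+A_k(s,t].
\end{align}
In $[0,t]$ it is at most $\theta(t)\leq1+A_k(0,t]$. Apply the first bound from the last overflow of the real battery, or the second if there has been none. It follows that every transmission has the energy it needs.

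{\it Notation.} Let $v_k=(Y_k+1-\hat B_k)^+$ and $\sigma=\min\{p,q\}$, so that $|u|=K/\sigma$. The process $Y$ is Markov with generator
\begin{align*}
\mathcal Gf=\dot f+\sum_k\left[f\big(Y+(1-v_k)e_k\big)-f(Y)\right],
\end{align*}
where $\dot f$ is the right derivative in time between arrivals and $e_k$ is the $k$th unit vector. Write $\avg f=\frac1T\E\int_0^Tf(Y(t))dt$. Below we omit terms that are $o_T(1)$. Dynkin's formula then gives $\avg{\mathcal Gf}=0$ for Lipschitz, piecewise smooth $f$. Taking $f=Y_k$ and using $N(0,T]=\lfloor\theta(T)\rfloor$, we get $\avg{v_k}=\avg u=\ell_T$ for every $k$.

{\it Step 1: Conflicts are rare.} For $j\neq k$, let $Z=Y_j+\hat B_k-Y_k+w\geq w$. It is constant between arrivals, and jumps by $1-v_j$ and by $-(1-v_k)$, each at unit rate. Using $-\ln(1+x)\geq-x$ and $-\ln(1-x)\geq x+x^2/2$ for $0\leq x<1$,
\begin{align*}
\mathcal G(-\ln Z)\geq\frac{v_j-v_k}Z+\frac{(1-v_k)^2}{2Z^2}\geq\frac1{2Z^2}-\frac{2v_k}w.
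\end{align*}
Hence $\avg{Z^{-2}}\leq4\ell_T/w$ for each pair. Now let $j$ attain $p$ and $k$ attain $q$. Then $p+q\geq\max\{w,Y_j+\hat B_k-Y_k\}$. This is at least $Z/2$ if $j\neq k$, and at least $\hat B_k\geq b/2$ if $j=k$. Summing over pairs,
\begin{align}\label{eq_conflict}
\avg{(p+q)^{-2}}\leq C\left(\ell_T/w+b^{-2}\right).
\end{align}

{\it Step 2: A logarithmic barrier.} Since $-\ln(1+x)\leq-x+x^2$ for $x\geq0$,
\begin{align*}
\mathcal G(-\ln P_k)\leq\frac{v_k-u}{P_k}+\frac1{\sigma^2}.
\end{align*}
Let $\beta=1+\ind\{m\leq w\}$. Between arrivals, $H_k$ grows at rate $\beta r$. Its part $\hat B_k-Y_k$ falls by at most one, and only on an arrival at $k$. Fix a node that attains $m$. The part $(w-m)^+$ falls by at most one, and only if $m\leq w$ and the arrival is at that node. The $M$ possible decrements of $H_k$ thus sum to at most $\beta$, and their squares sum to at most $4$. Since $H_k\geq4$ and $-\ln(1-x)\leq x+x^2$ on $[0,1/2]$,
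\begin{align*}
\mathcal G(-\ln H_k)\leq\frac{\beta u}{H_k}+\frac4{\sigma^2}.
\end{align*}
In both cases of the definition of $u$,
\begin{align*}
-u\sum_k\frac1{P_k}+\beta u\sum_k\frac1{H_k}\leq-\frac K{\sigma^2}+\frac{2MK}{pq}\leq-\frac{K-1}{\sigma^2}+\frac{4M^2K^2}{(p+q)^2}.
\end{align*}
The last step uses $pq\geq\sigma(p+q)/2$ and $2xy\leq x^2+y^2$. Now take $f=-\sum_k\ln(P_kH_k)$. Recall that $K=5M+2$, and note that $P_k\geq\hat B_k$ whenever $v_k>0$. From $\avg{\mathcal Gf}=0$ we get
\begin{align}\label{eq_barrier}
\avg{\sigma^{-2}}\leq4M^2K^2\avg{(p+q)^{-2}}+\sum_k\frac{\ell_T}{\hat B_k}.
\end{align}
Together with (\ref{eq_conflict}), this gives $\avg{\sigma^{-2}}\leq C(\ell_T/w+b^{-2})$.

{\it Step 3: The rate loss.} Node $k$ overflows only from states with $Y_k>\hat B_k-1>w$. If $m\leq w$ in such a state, the overflow is excused. Otherwise $\sigma\leq H_k<\alpha+1$. Unexcused overflows therefore occur at average rate at most $M(\alpha+1)^2\avg{\sigma^{-2}}$. Lemmas~\ref{lem_trace} and \ref{lem_lambda}, with $z=-M-w$, give
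\begin{align}\label{eq_loss}
\ell_T\leq\lambda+CL^{-3/2}+C\avg{\sigma^{-2}}.
\end{align}
Substitute this into the conclusion of Step 2 and use $\lambda\leq M/L$. For large $b_0$, the term $C\avg{\sigma^{-2}}/w$ can be absorbed on the left. Thus
\begin{align}\label{eq_sigma}
\avg{\sigma^{-2}}\leq C\left(\frac1{Lw}+\frac1{b^2}\right)\leq C\left(L^{-3/2}+b^{-2}\right).
\end{align}

{\it Step 4: The irregularity.} Over each gap $\int r\,dt\leq1$, so $x_i^2\leq\int dt/r$ by the Cauchy--Schwarz inequality. There are at most $\theta(T)+1$ gaps. Hence $J_T\leq\avg{1/r-2+r}=\avg{u^2/r}$. If $m>1$, then $r\geq1/(K+1)$ and $u^2/r\leq C\sigma^{-2}$. If $m\leq1$, then $u^2/r\leq(K+1)/m$.

To handle the latter case, take $f=(1/Y_k-1)^+$. It is nonnegative, vanishes at time $0$, and is Lipschitz on the states reachable by time $T$. Therefore $\avg{\mathcal Gf}\geq0$. For $Y_k>1$ we have $\mathcal Gf=0$. For $Y_k\leq1$ we have $r\leq Y_k/K$, and so
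\begin{align*}
\mathcal Gf=\frac r{Y_k^2}-\frac1{Y_k}+1\leq1-\frac1{2Y_k}.
\end{align*}
It follows that $\avg{\ind\{Y_k\leq1\}/Y_k}\leq2\avg{\ind\{m\leq1\}}\leq2(K+1)^2\avg{\sigma^{-2}}$. Summing over $k$,
\begin{align}\label{eq_J}
J_T\leq C\avg{\sigma^{-2}}.
\end{align}
No packet waits, so (\ref{eq_age}) holds with equality. Equations (\ref{eq_loss})--(\ref{eq_J}) then prove the upper bound in (\ref{eq_main}).

{\it The single-level version used in Theorem~\ref{thm_d}.} Suppose only $Y_1$ is tracked, with $w=0$ and a large $\hat B_1\leq B_1-1$. The spacing bound, (\ref{eq_feas}) for $k=1$, (\ref{eq_barrier}) and (\ref{eq_J}) hold for the source's schedule with the same proofs. Now $p+q\geq\hat B_1$ always. Also $v_1>0$ implies $\sigma<\alpha+1$, so $\ell_T=\avg{v_1}\leq C\avg{\sigma^{-2}}$. Thus (\ref{eq_barrier}) gives $\avg{\sigma^{-2}}\leq C\hat B_1^{-2}$, and both $\ell_T$ and $J_T$ are $O(\hat B_1^{-2})$.

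\subsection{Proof of Corollary~\ref{cor_eq}}\label{app_cor}

We show that $\lambda=\kappa_M/B+O(B^{-2}\ln B)$. The expansion then follows from Theorem~\ref{thm_c}, and $\kappa_2=1/2$ follows from $\lambda=1/(2B+1)$.

Let $Y_k$ be $W_k$ reflected in $[0,h]$ and started at $0$, with upper regulator $V_k$. Each increment of $W_k$ exceeds that of $V_k$ by at most $h$. Hence $W_1(T)-h\leq\Psi_T(h)\leq\sum_kV_k(T)$. It\^o's formula for $Y_k^2$ gives $2hV_k(T)\leq T+2\int_0^TY_kdW_k$. So $\Psi_T(h)$ has second moment $O(T^2)$ for $1\leq h\leq T$. The same holds for $T-\Phi_T(0)$ when $T\geq B$, because $0\leq\Phi_T(0)\leq A_1(0,T]+B$.

Concatenating and splitting itineraries gives
\begin{align*}
0\leq\E\Psi_{T+T'}(h)-\E\Psi_T(h)-\E\Psi_{T'}(h)\leq h.
\end{align*}
By Fekete's lemma and Brownian scaling, $\kappa_M$ exists and $|\E\Psi_T(h)-\kappa_MT/h|\leq h$. In the same way, $|T-\E\Phi_T(0)-\lambda T|\leq B$.

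We use the Koml\'os--Major--Tusn\'ady approximation \cite{kmt}, \cite[Section~7.5]{ethier}. It states that a unit-rate Poisson process $A$ and a standard Brownian motion $W$ can be coupled so that, for absolute constants $c_1,c_2,c_3>0$ and all $T\geq2$ and $x>0$,
\begin{align*}
\mathbb P\Big(\sup_{t\leq T}|t-A(0,t]-W(t)|>c_1\ln T+x\Big)\leq c_2e^{-c_3x}.
\end{align*}
Take $T=B^3$ and couple each node independently. Outside an event of probability $B^{-6}$, all $M$ errors are at most $\xi=C\ln B$, and then
\begin{align*}
\Psi_T(B+2\xi)\leq T-\Phi_T(0)\leq\Psi_T(B-2\xi).
\end{align*}
By the second moment bounds, the exceptional event contributes $O(1)$ to each expectation. Dividing by $T$ gives the claimed estimate of $\lambda$.

It remains to find the growth of $\kappa_M$. Let $\chi_M\sim\sqrt{2\ln M}$ be the expected maximum of $M$ independent standard normal variables. Choosing the best node on each block of length $4/\chi_M^2$ gains at least $1$ per block in expectation. Hence $\kappa_M\geq\chi_M^2/4$. Conversely, (\ref{eq_family}) gives $\lambda\leq1-r+Mg(r,B)$. Put $r=1-y/B$ with $y>0$ fixed, and let $B\to\infty$. Then $\gamma B\to2y$, and (\ref{eq_g}) yields $\kappa_M\leq y+My/(e^{2y}-1)$. Taking $y=\frac12\ln(M\ln M)$ completes the proof.

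\subsection{Proof of Lemma~\ref{lem_dec}}\label{app_dec}

Fix a decentralized policy with finite average age, and a relay $k$ with $B_k=R$. Let $N_0$ count {\it all} transmissions of the source. Then $N_0$ is independent of $A_k$, and $\E N_0(0,T]\leq T+1$. We let $T\to\infty$ along a sequence on which $\ell_T\to\ell$ and $J_T\to J$. By (\ref{eq_age}), the excess age is at least $(\ell+J)/2$. We may assume $\ell<1/R$, since otherwise the claim is immediate.

Feed a reservoir of size $h=R+M+1$ and demand rate $r$ with $A_k$. Let $\mathcal I$ be the part of $(0,T]$ covered by descents, and let $\mathcal I^c$ be the rest. Every time point is covered with the same probability $\pi$. By (\ref{eq_energy}) and (\ref{eq_descent}), each descent inside $(0,T]$ has $N(I)\leq r|I|-U(I)$. Treating the two boundary descents by (\ref{eq_balance}), we get
\begin{align}\label{eq_dec1}
\E N(\mathcal I)\leq\big(r\pi-g(r,h)\big)T+O_T(1).
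\end{align}

First take $r=1$. By independence, $\E N(\mathcal I^c)\leq\E N_0(\mathcal I^c)\leq(1-\pi)(T+1)$. Adding (\ref{eq_dec1}) gives $\ell\geq g(1,h)\geq1/(2h+1)$. Hence $\zeta\triangleq2R\ell$ lies in $[1-O(1/R),2]$.

Now take $r=1-\ell$. Then $\gamma=2\ell+O(\ell^2)$, and (\ref{eq_g}) gives
\begin{align}\label{eq_dec2}
g\triangleq g(r,h)=\frac{\ell}{e^\zeta-1}+O(R^{-2}).
\end{align}
Run the policy a second time with $A_k$ replaced by an independent copy, keeping all other arrivals and the seed. The source behaves identically in the two runs. The stamps $N'$ delivered in the second run have the same law as $N$ and are independent of $\mathcal I$. Thus $\E N'(\mathcal I)/T\to r\pi$. Since $\E N(0,T]=\E N'(0,T]$, (\ref{eq_dec1}) implies
\begin{align}\label{eq_dec3}
\frac1T\E\left[N'(\mathcal I)-N(\mathcal I)\right]=\frac1T\E\left[N(\mathcal I^c)-N'(\mathcal I^c)\right]\geq g-o_T(1).
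\end{align}

Cut $[0,T]$ into cells at the stamps common to both runs and at the endpoints of descents. These endpoints are arrival times of $A_k$, so a.s.\ they are not stamps. Let $n$ and $n'$ be the numbers of stamps of the two runs in the interior of a cell. Each such stamp belongs to a source packet that one of the runs fails to deliver. This fact and (\ref{eq_dec3}) give
\begin{align}\label{eq_dec4}
\frac1T\E\sum_{\text{cells}}(n+n')\leq2\ell+o_T(1),\qquad\frac1T\E\sum_{\text{cells}}|n-n'|\geq2g-o_T(1).
\end{align}

A cell of length $y$ is divided into $n+1$ pieces by one run and into $n'+1$ pieces by the other. If $n\neq n'$, the sum of $(x-1)^2$ over the lengths $x$ of all these pieces is at least
\begin{align*}
\frac{(y-n-1)^2}{n+1}+\frac{(y-n'-1)^2}{n'+1}\geq\frac{(n-n')^2}{n+n'+2}\geq\frac{(n-n')^2}{n+n'+2|n-n'|}.
\end{align*}
The pieces differ from the true gaps only through the cuts at endpoints of descents. Splitting a gap into parts $x'$ and $x''$ changes $\sum(x-1)^2$ by $1-2x'x''\leq1$. By Lemma~\ref{lem_res}, there are $O(R^{-2})$ such cuts per unit time.

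We now sum over cells, take expectations, and apply the Cauchy--Schwarz inequality. Since $x^2/(2\ell+2x)$ increases in $x>0$, (\ref{eq_dec4}) yields
\begin{align*}
2J+O(R^{-2})\geq\frac{(2g)^2}{2\ell+4g}.
\end{align*}
By (\ref{eq_dec2}), this means $J\geq\ell/(e^{2\zeta}-1)-O(R^{-2})$. Therefore
\begin{align*}
\frac{\ell+J}2\geq\frac1{4R}\cdot\frac{\zeta}{1-e^{-2\zeta}}-O(R^{-2}).
\end{align*}
The function $\zeta/(1-e^{-2\zeta})$ is increasing, and $\zeta\geq1-O(1/R)$. This proves the lemma.

\end{document}
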